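# On the Complexity of Unification and Admissibility for Graded Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded modal logic extends ordinary modal logic with operators that count accessible worlds. A formula is *unifiable* if some substitution makes it valid, and a rule is *admissible* if every substitution making its premise valid does the same for its conclusion. We determine the complexity of both problems for graded modal logic over transitive frames, serial transitive frames and reflexive transitive frames. In each case, unifiability is N2ExpTime-complete and admissibility is coN2ExpTime-complete, with or without parameters, and under either unary or binary coding. We also show that unification over these classes is nullary. For the standard classes of Euclidean frames, and parameter-free input coded in binary, unifiability is NP-complete, while admissibility is coNP-complete if all frames in the class are transitive and coNExpTime-complete otherwise.

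## I. Introduction

In *graded modal logic*, the formulas $\Diamond_{\ge C}\phi$ and $\Diamond_{\le C}\phi$ state that the number of accessible worlds satisfying $\phi$ is at least $C$ and at most $C$, respectively. Write Rfl, Ser, Sym, Tr and Eucl for the classes of reflexive, serial, symmetric, transitive and Euclidean frames, and let $\mathcal F$ range over sets of these five classes. Kazakov and Pratt-Hartmann [10] completed the classification of the complexity of satisfiability over the classes $\bigcap\mathcal F$. Here we ask how hard it is to *solve equations* in these logics.

A *unifier* of $\phi$ over a frame class $\mathcal K$ is a substitution $\sigma$ such that $\sigma(\phi)$ is valid over $\mathcal K$. Some proposition letters may be declared *parameters*, which substitutions must leave alone. A rule $\phi/\psi$ is *admissible* if every unifier of $\phi$ is a unifier of $\psi$. Thus $\phi$ is unifiable just in case $\phi/\bot$ is inadmissible. A set of unifiers of $\phi$ is *complete* if every unifier is equivalent, on the variables of $\phi$, to a substitution instance of one of its members. For ordinary modal logic, the following is known.

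**Theorem 1** ([4], [6], [8], [9]). *In ordinary modal logic over* Tr *or* Rfl ∩ Tr, *every formula has a finite complete set of unifiers. Admissibility without parameters is* coNExpTime*-complete. With parameters, unifiability and inadmissibility are complete for $\Sigma_2^{\exp}$, the second level of the exponential hierarchy.*

Unifiability without parameters is often much easier. Over serial frames, every ordinary formula without proposition letters is equivalent to $\top$ or $\bot$, and this puts the problem in NP. The same bound holds whenever there are only finitely many such formulas up to equivalence [11]. Counting removes this argument, since the formulas $\Diamond_{\ge C}\top$ ($C\geq 1$) are pairwise inequivalent. Over Euclidean frames, the bound nevertheless survives.

**Theorem 2.** *Suppose that* $\mathrm{Eucl}\in\mathcal F$ *or* $\{\mathrm{Sym},\mathrm{Tr}\}\subseteq\mathcal F$. *For parameter-free graded formulas with subscripts coded in binary, unifiability over $\bigcap\mathcal F$ is* NP*-complete, and admissibility is* coNExpTime*-complete if* $\mathcal F\subseteq\{\mathrm{Ser},\mathrm{Eucl}\}$ *and* coNP*-complete otherwise.*

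Theorem 2 is proved in Section III.

Our main concern is with transitive frames. Here graded modal logic does not have the tree-model property [10]: a bound imposed at one world can force distinct paths to meet. This affects unification directly. Let $\varepsilon_i$ say that exactly $i$ worlds are accessible, and put

$$\phi_0:=\ (\Diamond p\wedge\Diamond_{\le2}\varepsilon_2)\to\Box(\Diamond_{\ge2}\varepsilon_2\to\Diamond_{\ge2}\varepsilon_1).$$

Suppose a world sees two $\varepsilon_2$-worlds, each of which sees an $\varepsilon_1$-world. A unifier may make $p$ true there only if it can tell that these two paths do not meet. It can do so by comparing proposition letters at their ends, and with more letters it can do so more often. Consequently, the first statement of Theorem 1 fails in the strongest way.

**Theorem 3.** *Let* $\mathrm{Rfl}\cap\mathrm{Tr}\subseteq\mathcal K\subseteq\mathrm{Tr}$. *Then $\phi_0$ is unifiable over $\mathcal K$ but has no minimal complete set of unifiers. That is, graded modal logic over $\mathcal K$ has nullary unification type.*

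Admissibility therefore cannot be decided by computing a finite complete set of unifiers. It is decidable all the same, at the cost of a second exponential.

**Theorem 4.** *Suppose that* $\mathrm{Tr}\in\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$. *For graded modal logic over $\bigcap\mathcal F$, unifiability is* N2ExpTime*-complete and admissibility is* coN2ExpTime*-complete. The upper bounds allow parameters and binary coding. The lower bounds need no parameters and no subscripts greater than 1.*

Theorems 3 and 4 are proved in Section IV. Over reflexive transitive frames, then, adding the single operator $\Diamond_{\le1}$ takes parameter-free unifiability from NP to N2ExpTime. It takes satisfiability only from PSpace to NExpTime [10].

The decidability of admissibility in the standard transitive modal logics is due to Rybakov [13]. Ghilardi [4] connected it with unification through an extension property of classes of models, and Jeřábek [8] treated parameters in that framework. Our Lemma 7 adapts their argument to counting. For ordinary Euclidean logics, unification and admissibility are decidable [5]. On the negative side, Wolter and Zakharyaschev [14] proved both problems undecidable for transitive frames with the universal modality, and for certain logics with nominals. Theorem 4 shows that $\Diamond_{\le1}$, which acts as a local nominal, does not have this effect. Ordinary modal logic over all frames is nullary [7], and a recent note [12] gives a proof that its unification problem is undecidable. We do not consider classes for which $\mathcal F$ contains neither Tr nor Eucl. We know of no earlier study of unification in the graded logics treated here.

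## II. Preliminaries

There are infinitely many proposition letters of each of two kinds, *variables* and *parameters*. Formulas are built from letters, $\top$ and $\bot$ using the Boolean connectives, $\Diamond_{\ge C}$ and $\Diamond_{\le C}$. Subscripts are coded in binary. We abbreviate $\Diamond_{\ge1}\phi$ by $\Diamond\phi$, $\Diamond_{\le0}\neg\phi$ by $\Box\phi$, $\phi\wedge\Box\phi$ by $\boxdot\phi$, and $\Diamond_{\ge C}\phi\wedge\Diamond_{\le C}\phi$ by $\Diamond_{=C}\phi$. A formula is *ground* if it contains no letters.

A *structure* $\mathfrak A$ is a frame $(W,R)$ with a valuation. We write $\mathfrak A\models\phi$ if $\phi$ is true at every world. If $wRv$, then $w$ *sees* $v$, and $v$ is a *successor* of $w$. It is a *strict* successor if it does not see $w$. The set of successors of $w$ is $R(w)$. In a transitive frame, the *clique* of $w$ consists of $w$ and its non-strict successors.

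For a substitution $\sigma$, let $\sigma(\mathfrak A)$ be the structure obtained from $\mathfrak A$ by making each variable $p$ true exactly where $\sigma(p)$ was true. Then $\phi$ holds at a world of $\sigma(\mathfrak A)$ if and only if $\sigma(\phi)$ holds at that world of $\mathfrak A$. It is immaterial whether unifiers may contain parameters absent from the input, since these can be renamed to fresh variables.

A formula is *flat* if it has no nested modal operators. A rule $\phi/\psi$ is *flat* if $\phi$ is flat and $\psi$ has no modal operators.

**Lemma 1.** *Any rule can be converted in polynomial time into a flat rule admissible over the same frame classes, without introducing parameters or new subscripts. The same holds for formulas and unifiability. Repeated subformulas of the input need only be written once.*

*Proof.* Take a fresh variable $p_\theta$ for each distinct compound subformula $\theta$, and put $p_\theta=\theta$ for atomic $\theta$. Let $\phi'$ be the conjunction of $p_\phi$ with all formulas $p_\theta\leftrightarrow\theta'$, where $\theta'$ results from $\theta$ by replacing each immediate subformula $\eta$ with $p_\eta$. Then $\sigma$ unifies $\phi'$ exactly when it unifies $\phi$ and each $\sigma(p_\theta)$ is equivalent to $\sigma(\theta)$. Hence $\phi'$ and $\phi'/p_\psi$ are as required. ∎

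We use three results from [10].

- **(F1)** A formula satisfiable over Tr, Ser ∩ Tr or Rfl ∩ Tr is satisfiable over a finite frame of the same class.
- **(F2)** In a Euclidean frame, $R(R(w))$ includes $R(w)$ and is closed under successors, and $R$ is total on it.
- **(F3)** Satisfiability over each class in Theorem 2 is in NP.

A *tiling system* $(\Gamma,H,V)$ consists of a finite set of colours and two binary relations on it. A *tiling* of size $M$ is a map $f:\{0,\dots,M-1\}^2\to\Gamma$ with $(f(x,y),f(x+1,y))\in H$ and $(f(x,y),f(x,y+1))\in V$ wherever these are defined. It has *initial configuration* $c_0,\dots,c_{z-1}$ if $f(x,0)=c_x$ for $x<z$. By the usual encoding of Turing machines (see [1]), for a suitable tiling system and a suitable polynomial $n=n(z)\ge z$, deciding whether a given initial configuration extends to a tiling of size $2^n$ is NExpTime-complete. With size $2^{2^n}$, we likewise obtain an N2ExpTime-complete problem.

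## III. Euclidean frames

This section proves Theorem 2. Fix $\mathcal K=\bigcap\mathcal F$ as in that theorem. Unless $\mathcal F\subseteq\{\mathrm{Ser},\mathrm{Eucl}\}$, every frame of $\mathcal K$ is transitive; we call this the *transitive case*. All inputs are parameter-free and, by Lemma 1, flat. A *label* is a truth assignment to the letters under consideration.

Call $R(R(w))$ the *core* of $w$. By (F2), the structure generated by $w$ consists of $w$ and its core. Suppose we retain $w$ and up to $N+1$ worlds of each label from each of $R(w)$ and the rest of the core. This preserves all formulas with subscripts at most $N$. In particular, only finite structures need be considered.

**Lemma 2.** *Parameter-free unifiability over $\mathcal K$ is in* NP.

*Proof.* Call two positive integers *similar* if they compare in the same way with every subscript in $\phi$. Let $I$ be the set of least members of the similarity classes; it has polynomial size. We claim that $\phi$ is unifiable if and only if there are labels $a_0$, $a_n$ and $b_{n,l}$ which make $\phi$ true in the following situations:

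1. at a world labelled $a_0$ with no successors, if $\mathcal K$ allows such a world;
2. at a world labelled $a_n$ with $n$ successors, all labelled $a_n$, for $n\in I$;
3. outside the transitive case, at a world labelled $b_{n,l}$ with $l$ successors, all labelled $a_n$, for $l<n$ in $I$.

If $\phi$ has a unifier, then replacing all letters in it by $\bot$ gives a ground unifier. This assigns the same label $a_n$ to all worlds of any $n$-element core, and supplies the other labels too.

Conversely, ground formulas of the forms $\Diamond_{\ge C}\top$ and $\Diamond\Diamond_{\ge C}\top$ determine whether $R(w)$ is empty and, if not, the numbers $l,n\in I$ similar to $|R(w)|$ and $|R(R(w))|$. Assign $a_0$ in the first case, $a_n$ if $l=n$, and $b_{n,l}$ otherwise. This defines a unifier. The labels can be guessed and checked in polynomial time. ∎

**Lemma 3.** *A flat parameter-free rule $\phi/\psi$ is inadmissible over $\mathcal K$ if and only if $\phi$ is unifiable and some finite structure $\mathfrak A$ over $\mathcal K$, generated by one world, satisfies the following:*

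*(i) $\mathfrak A\models\phi$ and $\mathfrak A\not\models\psi$;*

*(ii) outside the transitive case, for each non-empty subset $U$ of the core, a new world with successor set $U$ can be labelled so as to satisfy $\phi$.*

*Proof.* Suppose $\sigma$ unifies $\phi$ but not $\psi$. Take a finite $\mathfrak B$, generated by a world refuting $\sigma(\psi)$, and put $\mathfrak A=\sigma(\mathfrak B)$. Then (i) holds. For (ii), add the new world to $\mathfrak B$ and apply $\sigma$.

Conversely, let $\tau$ unify $\phi$. Say that a world *matches* if its core has the same multiset of labels as the core of $\mathfrak A$. This property is definable, and any world agrees with its successors as to whether it matches. Let $\sigma$ act as $\tau$ at non-matching worlds, and keep the label of every matching world satisfying $\phi$. In particular, all worlds of a matching core keep their labels.

At any other matching world $w$, let $\sigma$ choose a label making $\phi$ true, as a function of the multiset of labels in $R(w)$. Such a label exists. If $R(w)$ is empty, take the label of the only world of $\mathfrak A$. If $R(w)$ is the whole core, copy a label from the core. Otherwise use (ii). Only finitely many multisets arise, so $\sigma$ is given by formulas. It unifies $\phi$ and preserves the labels of $\mathfrak A$, so it does not unify $\psi$. ∎

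**Lemma 4.** *Outside the transitive case, parameter-free inadmissibility over $\mathcal K$ is* NExpTime*-complete.*

*Proof.* The pruning described above preserves (i) and (ii), so we may guess an $\mathfrak A$ of exponential size. Whether $U$ meets (ii) depends only on how many of its worlds satisfy each formula counted in $\phi$. There are at most exponentially many vectors of such numbers. Those realized by subsets of the core can be listed by considering its worlds one at a time. This gives the upper bound.

For hardness, take an instance of the tiling problem of size $2^n$, with $n\ge1$. Let $\bar y$ consist of variables $p_1,\dots,p_{2n}$, coding a position, and one variable for each colour. Write a propositional formula $\beta(\bar y,\bar y')$ of polynomial size saying that each tuple has exactly one colour, that both respect the initial configuration, and that their colours obey $H$ or $V$ if their positions are adjacent. With a further variable $e$, put

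$$\beta_i:=\Diamond(e\wedge p_i)\wedge\Diamond(e\wedge\neg p_i)\wedge\beta\big((\Diamond(e\wedge p_i\wedge y))_{y\in\bar y},\ (\Diamond(e\wedge\neg p_i\wedge y))_{y\in\bar y}\big),$$

$$\phi:=(e\to\Diamond_{\ge4^n}e)\wedge\Big(\Diamond_{=2}e\to\bigvee_{i=1}^{2n}\beta_i\Big).$$

Substituting $\bot$ for $e$ unifies $\phi$. If $\phi/\neg e$ is inadmissible, the core given by Lemma 3 contains at least $4^n$ worlds satisfying $e$. By (ii), any two of them have different positions and together satisfy $\beta$. They therefore form a tiling. Conversely, a tiling yields a core of $4^n$ such worlds satisfying (i), and (ii) is met by making $e$ false at the new world. ∎

In the transitive case, Lemma 3 says that $\phi/\psi$ is inadmissible exactly when $\phi$ is unifiable and $\boxdot\phi\wedge\neg\psi$ is satisfiable. This is in NP by Lemma 2 and (F3). The NP and coNP lower bounds come from propositional logic, and Theorem 2 follows.

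## IV. Transitive frames

We prove Theorem 3 in Section IV-A. The upper bound of Theorem 4 (Section IV-B) comes from showing that a unifier need only record an exponential amount of information about the successors of a world. The lower bound (Section IV-C) comes from forcing a ground unifier to tile a grid of doubly exponential size.

### A. Unification type

Let $\mathrm{Rfl}\cap\mathrm{Tr}\subseteq\mathcal K\subseteq\mathrm{Tr}$, and recall that $\varepsilon_i=\Diamond_{=i}\top$. We identify a unifier of $\phi_0$ with the formula it substitutes for $p$. For variables $q_1,\dots,q_k$, put

$$\alpha_k:=\bigvee_{i=1}^k\Big(\Diamond\big(\varepsilon_2\wedge\Diamond(\varepsilon_1\wedge q_i)\big)\wedge\Diamond\big(\varepsilon_2\wedge\Diamond(\varepsilon_1\wedge\neg q_i)\big)\Big).$$

**Lemma 5.** *Each $\alpha_k$ unifies $\phi_0$ over* Tr.

*Proof.* Let $w$ satisfy $\Diamond\alpha_k\wedge\Diamond_{\le2}\varepsilon_2$, and let $y\in R(w)$ satisfy $\Diamond_{\ge2}\varepsilon_2$. By transitivity, $y$ sees every $\varepsilon_2$-successor of $w$. Hence it sees two $\varepsilon_1$-worlds which disagree on some $q_i$. ∎

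**Lemma 6.** *If a unifier $\alpha$ of $\phi_0$ over $\mathcal K$ contains $l$ letters and $k>2^l$, then no instance of $\alpha$ is equivalent to $\alpha_k$ over $\mathcal K$.*

*Proof.* Suppose $\tau(\alpha)$ is equivalent to $\alpha_k$. Let $\mathfrak A$ have worlds $t_i$, $s_i$ ($1\le i\le k$) and $x_{ij}$ ($i<j$). Its relation is the reflexive transitive closure of the edges $s_i\to t_i$, $x_{ij}\to s_i$ and $x_{ij}\to s_j$, and $q_i$ is true only at $t_i$. Every $x_{ij}$ satisfies $\alpha_k$ in $\mathfrak A$, and so satisfies $\alpha$ in $\tau(\mathfrak A)$.

Choose $i<j$ such that $t_i$ and $t_j$ agree in $\tau(\mathfrak A)$ on the letters of $\alpha$. In the five-world substructure generated by $x_{ij}$, replace the edge $s_j\to t_j$ by $s_j\to t_i$. The worlds $t_i$ and $t_j$ satisfy the same formulas in those letters, so by induction no such formula changes its value anywhere. In particular, $\alpha$ remains true at $x_{ij}$.

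Now add a reflexive world $y$ seeing $s_i$, $s_j$ and $t_i$, and a world $w$ seeing everything. The frame is reflexive and transitive. The world $w$ satisfies $\Diamond\alpha\wedge\Diamond_{\le2}\varepsilon_2$, while $y$ satisfies $\Diamond_{\ge2}\varepsilon_2\wedge\neg\Diamond_{\ge2}\varepsilon_1$. So $\alpha$ is not a unifier. ∎

If $\alpha$ and $\beta$ unify $\phi_0$ and $q$ is a fresh variable, then $(q\wedge\alpha)\vee(\neg q\wedge\beta)$ is a unifier having both as instances. A minimal complete set would therefore have just one member. Lemmas 5 and 6 exclude this, which proves Theorem 3.

### B. Membership in N2ExpTime

Let $\mathcal K$ be Tr, Ser ∩ Tr or Rfl ∩ Tr. We call the last of these the *reflexive case*. In this subsection the empty structure counts as a structure over $\mathcal K$. We write $\mathfrak A\oplus K$ for the result of adding to $\mathfrak A$ a new finite clique $K$ which sees all of $\mathfrak A$. Either $K$ is a single irreflexive world, or $R$ is total on $K$. Relative to a finite set $P$ of parameters, an interpretation of variables on $K$ is *uniform* if worlds of $K$ that agree on $P$ also agree on the variables.

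We begin with two general tools. The first produces unifiers, using Ghilardi's method of composing simple substitutions [4], [8].

**Lemma 7.** *Let $\Phi$ be flat, with parameters in $P$. Suppose that, whenever $\mathfrak A\oplus K$ is a finite structure over $\mathcal K$ and $\mathfrak A\models\Phi$, the variables can be reinterpreted uniformly on $K$ so that $\mathfrak A\oplus K\models\Phi$. Then $\Phi$ has a unifier $\sigma$ over $\mathcal K$ such that $\sigma(\mathfrak A)=\mathfrak A$ whenever $\mathfrak A\models\Phi$.*

*Proof.* Let $N$ bound the subscripts of $\Phi$. Consider labels over $P$ and the variables of $\Phi$, and let $L$ be their number. Call a world *settled* if it satisfies $\boxdot\Phi$. Let $f$ range over the functions that extend each assignment to $P$ to a label. There is a substitution $\sigma_f$ which leaves settled worlds unchanged and relabels the others according to $f$. Settled worlds stay settled under $\sigma_f$. A *pass* applies all the $\sigma_f$ in a fixed order. In a finite structure over $\mathcal K$, the hypothesis gives:

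$(*)$ if all strict successors of $w$ are settled, one further pass settles $w$.

Let $e_w(\lambda)$ be the number of settled successors of $w$ with label $\lambda$, truncated at $N+1$, and put $|e_w|=\sum_\lambda e_w(\lambda)$. These functions never decrease, and $e_v\le e_w$ when $wRv$. We claim that, if all unsettled worlds have $|e_w|\ge\mu$, then after two passes all unsettled worlds have $|e_w|>\mu$.

Suppose instead that $w$ ends unsettled with $|e_w|=\mu$. Let $Z$ be the set of its initially unsettled successors. Then $e_w$ and all $e_v$ with $v\in Z$ equal one fixed function $e$ throughout both passes. Call $\lambda$ *spare* if $e(\lambda)=N+1$ and $\Phi$ holds at a world with label $\lambda$ whose truncated successor counts are $e$. Any $v\in Z$ that becomes settled has a spare label, since $e_w$ does not change. Call $v\in Z$ *easy* if its assignment to $P$ extends to a spare label.

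Let $f$ choose spare labels wherever possible. Suppose $v\in Z$ and all its successors in $Z$ are easy. After $\sigma_f$, all these worlds have spare labels, so each has truncated successor counts $e$ and satisfies $\Phi$. Thus the first pass settles $v$.

If some world of $Z$ is not easy, choose one whose strict successors in $Z$ are all easy. These are settled in the first pass, so by $(*)$ the chosen world is settled in the second. This is impossible, as it has no spare label. So all of $Z$ is easy, and is settled in the first pass. But then $(*)$ settles $w$, a contradiction. The claim follows.

Since $|e_w|\le(N+1)L$, a total of $2(N+1)L+2$ passes settles every world of every finite structure over $\mathcal K$. By (F1), their composite is the required unifier. ∎

The second tool lets us treat some successors as having infinitely many copies. As in the multigraph semantics of [2], a *weighted structure* has a function $\omega:W^2\to\mathbb N\cup\{\infty\}$ in place of $R$, and the graded operators at $w$ count each world $v$ with weight $\omega(w,v)$. Ordinary structures have weights 0 and 1. A *covering* is a map $h$ between weighted structures which preserves the values of letters and satisfies

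$$\omega'(h(w),v')=\sum_{h(v)=v'}\omega(w,v).$$

By induction, coverings preserve the truth values of all formulas.

A *thickening* of a structure $\mathfrak A$ over $\mathcal K$ is a relation $B\subseteq R$ such that:

- **(B1)** if $wRv$ and $vBu$, then $wBu$;
- **(B2)** in the reflexive case, if $wBv$ but not $vBv$, then $wBu$ for all $u$ in the clique of $v$.

Let $\mathfrak A^B$ have weight $\infty$ on $B$, weight 1 on $R\setminus B$, and weight 0 elsewhere.

**Lemma 8.** *Every formula valid over $\mathcal K$ is true throughout $\mathfrak A^B$.*

*Proof.* We find an ordinary structure over $\mathcal K$ with a covering onto $\mathfrak A^B$. Outside the reflexive case, take $W\times\mathbb N$, and let $(w,i)$ see $(v,i')$ when $wRv$ and either $i'=0$ or $wBv$. This frame is transitive by (B1), and serial if $R$ is. The projection is a covering.

In the reflexive case, write $wB'v$ if $v$ is a strict successor of $w$ and $wBu$ for all $u$ in the clique of $v$. Take the triples $(w,i,j)\in W\times\mathbb N^2$ with $j=0$ unless $wBw$. Let $(w,i,j)$ see $(v,i',j')$ if either

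- $w$ and $v$ lie in the same clique and $i'=i$, or
- $v$ is a strict successor of $w$, and $i'=0$ or $wB'v$.

The relation $B'$ depends only on the clique of its second argument, and $wRvB'u$ implies $wB'u$. Hence the new frame is transitive, and it is clearly reflexive. Suppose $wRv$. A copy of $w$ sees infinitely many copies of $v$ if $vBv$ or $wB'v$, and exactly one otherwise. By (B1) and (B2), the first alternative holds exactly when $wBv$. So the projection is again a covering. ∎

Now fix a flat rule $\phi/\psi$, with set of variables $X$. Let $\chi_1=\top,\chi_2,\dots,\chi_m$ list $\top$ and the formulas counted in $\phi$. Let $P$ be a finite set of parameters including those of the rule, and let $N\ge1$ bound its subscripts. We specify $P$ and $N$ later. From now on, labels are assignments to $P\cup X$, their number is $L$, and counts are *truncated* at $N+1$. Put

$$\Delta=m(N+1)^2L,\qquad E=(\Delta+1)^{2m+4}.$$

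We shall annotate each world with a description of its clique and of a few of its strict successors. *States* are defined inductively as triples $q=(d,k,\lambda)$ satisfying condition (S) below. Here $d$ is a multiset of at most $\Delta$ previously defined states, $k$ is a multiset of labels with multiplicities at most $N+1$, and $\lambda$ is a label, which belongs to $k$ unless $k$ is empty. We use the following terms.

- The state $q$ *satisfies* $\chi_j$ if $\lambda$ does. The set $J(q)$ consists of those $j$ for which at most $N$ members of $d$, counted with multiplicity, satisfy $\chi_j$.
- The *mates* of $q$ are the states $(d,k,\mu)$ with $\mu\in k$. Such a mate has *multiplicity* $k(\mu)$. Thus $q$ is its own mate unless $k$ is empty.
- For $J\subseteq\{1,\dots,m\}$, the state $q$ is *$J$-counted* if it satisfies some $\chi_j$ with $j\in J$. It is *$J$-pinned* if it is $J$-counted or if, in the reflexive case, $k(\lambda)\le N$ and $q$ has a $J$-counted mate.
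- The *demand* $D_q$ is the multiset consisting of $d$ and the mates of $q$, with their multiplicities.
- A state is *free for* $q$ if it is a mate of $q$ of multiplicity $N+1$, or if it is neither a mate of $q$ nor $J(q)$-pinned.

The condition on states is:

**(S)** every $q'\in d$ has $J(q')\supseteq J(q)$, and the inclusion is strict unless $q'$ is $J(q)$-pinned.

The *height* of $q$ is the least natural number exceeding the heights of all members of $d$. Mates have equal heights. A state is *reachable* from $q$ if it is obtained by passing one or more times from a state to a member of its demand.

A *run* is a finite structure over $\mathcal K$ with a map $\ell$ from worlds to states, such that, for every world $w$:

- the label of $w$ is that of $\ell(w)$;
- for every state $q'$, the number of successors of $w$ with state $q'$ is at least $D_{\ell(w)}(q')$, with equality unless $q'$ is free for $\ell(w)$.

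By transitivity, every state reachable from $\ell(w)$ occurs at a successor of $w$. Also, if at most $N$ members of $D_q$ satisfy $\chi_j$, then $j\in J(q)$, and no state satisfying $\chi_j$ is free for $q$. Therefore:

**(C)** in a run, the truncated number of successors of $w$ satisfying $\chi_j$ equals the truncated number of members of $D_{\ell(w)}$ satisfying $\chi_j$.

So the truth of $\phi$ at $w$ depends only on $\ell(w)$. Call $q$ *sound* if its label and the counts in $D_q$ make $\phi$ true.

For a run $\mathfrak A$, let $J(\mathfrak A)$ be the set of $j$ such that at most $N$ worlds of $\mathfrak A$ satisfy $\chi_j$. Then $J(\mathfrak A)\subseteq J(\ell(w))$ for all $w$. A *seed* of $\mathfrak A$ is a set consisting of

- all worlds whose states are $J(\mathfrak A)$-pinned, and
- for each $j\notin J(\mathfrak A)$, some $N+1$ worlds $w$ which satisfy $\chi_j$ and have $j\in J(\ell(w))$.

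The multiset of states of a seed is a *summary* of $\mathfrak A$. Since $\chi_1=\top$, a summary is empty only if $\mathfrak A$ is. Call $q=(d,k,\lambda)$ *idle* if $k$ is empty and $q$ is not $J(q)$-counted. Neither clause selects a world with an idle state, so no summary contains an idle state.

**Lemma 9.** *Every run $\mathfrak A$ has a seed, and every seed has at most $\Delta$ worlds. Let $d$ be a summary of $\mathfrak A$, and let $\mathfrak A\oplus K$ be a structure over $\mathcal K$. Let $k$ be the truncated multiset of labels in $K$, or the empty multiset if $K$ is irreflexive. Then the run extends to $\mathfrak A\oplus K$ in either of the following ways, where $\lambda$ is the label of the world concerned.*

*(a) Use the states $(d,k,\lambda)$, provided that none of their mates occurs in $\mathfrak A$.*

*(b) Use the idle states $(d,\emptyset,\lambda)$, provided that no world of $K$ satisfies any $\chi_j$ with $j\in J(\mathfrak A)$.*

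*At least one of these provisos holds.*

*Proof.* Write $J=J(\mathfrak A)$, and let $j\notin J$. If all states $q$ in the run have $j\in J(q)$, any $N+1$ worlds satisfying $\chi_j$ will serve in a seed. Otherwise take a state $q$ in the run with $j\notin J(q)$, of least height. Its first component has more than $N$ members satisfying $\chi_j$. These occur in the run with at least the same multiplicities, and have smaller height, so they provide the required worlds.

At most $mN$ worlds have $J$-counted states. Suppose $\ell(v)$ is $J$-pinned but not $J$-counted, so that we are in the reflexive case. Then $v$ sees a world $u$ whose state is a $J$-counted mate of $\ell(v)$. Since $\ell(v)$ is free for neither state, $u$ and $v$ have equally many successors with state $\ell(v)$. They therefore have the same such successors, and so $uRv$. But $u$ has at most $NL$ successors whose states are mates of $\ell(u)$ of multiplicity at most $N$. A seed thus has at most $mN(1+NL)+m(N+1)\le\Delta$ worlds.

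By the definition of a seed, the triples $q$ in (a) and (b) have $J(q)=J$ and satisfy (S). Each world of $K$ sees all of $\mathfrak A$, which contains every state at least as often as $d$ does, and every $J$-pinned state exactly as often. In (a), the remaining successors supply the mates in the required numbers. In (b), the remaining successors have states which are not $J$-pinned, and hence free. In both cases we obtain a run.

Finally, suppose both provisos fail. One mate $(d,k,\mu)$ occurs in $\mathfrak A$, hence all do, and one of them is $J$-counted. That state then belongs to $d$, which its height makes impossible. ∎

The states *determined by* $d$ and $K$ are those of (b) when its proviso holds, and those of (a) otherwise. Treating each clique after its strict successors, we see that every finite structure over $\mathcal K$ carries a run.

The next lemma is a selection argument in the manner of Fine [3]. A *subrun* is an induced substructure which is a run under the same assignment of states.

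**Lemma 10.** *Any set $Z$ of at most $\Delta$ worlds of a run is included in a subrun with at most $E$ worlds, each of whose states occurs in $Z$ or is reachable from one that does.*

*Proof.* For each $w$, choose a set $T(w)\subseteq R(w)$ whose multiset of states is exactly $D_{\ell(w)}$. If $\ell(w)$ has mates, do this as follows. Take a successor $u$ of $w$ carrying a mate of $\ell(w)$, such that no strict successor of $u$ does, and choose $T(w)$ inside $R(u)$. Every member of $T(w)$ carrying a mate of $\ell(w)$ is then in the clique of $u$, and so sees all of $T(w)$. Note that $|T(w)|\le2\Delta$.

Write $w\leadsto v$ if $v\in T(w)$ and $\ell(v)$ is not a mate of $\ell(w)$. Let $W_0$ be the closure of $Z$ under $\leadsto$, and let $W'$ be the union of $W_0$ and the sets $T(w)$ for $w\in W_0$. Every world of $W'$ has its demand met within $W'$, and upper bounds pass to subsets. Transitivity and reflexivity are inherited. So is seriality, since by (C) a world with a successor has a non-empty demand. Hence $W'$ induces a subrun, whose states are as claimed.

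Let the *rank* of $w$ be $m-|J(\ell(w))|$. By (S), ranks do not increase along $\leadsto$. Suppose $v$ is reached from $w$ by one or more steps without a fall in rank. Then $v$ is a successor of $w$, and $\ell(v)$ is $J(\ell(w))$-pinned and has smaller height than $\ell(w)$. Such states are not free for $\ell(w)$, so there are at most $\Delta$ such $v$.

Let $G_r$ be the largest size of the $\leadsto$-closure of a world of rank at most $r$, with $G_{-1}=0$. Each world has at most $\Delta$ immediate $\leadsto$-successors, so

$$G_r\le(\Delta+1)(1+\Delta G_{r-1}).$$

Thus $G_r\le(\Delta+1)^{2r+1}$, and $|W'|\le\Delta(2\Delta+1)G_m\le E$. ∎

Two consequences will be needed. First, a seed of a run is also a seed of any subrun including it. Hence every summary of a run is a summary of a subrun with at most $E$ worlds. Second, at most $E$ states are reachable from any state occurring in a run. Such a state can therefore be written with a number of bits polynomial in $E$, and so at most $2^{E^{O(1)}}$ states occur in runs.

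We next arrange to evaluate formulas at states themselves. Let $\mathfrak Q$ be the weighted structure whose worlds are all the states, with $P$ interpreted according to their labels, and

$$\omega(q,q')=\begin{cases}\infty&\text{if }q'\text{ is reachable from }q\text{ and free for }q,\\ D_q(q')&\text{otherwise.}\end{cases}$$

The infinite weights make it irrelevant whether paths to worlds with free states meet. The argument for (C) applies here too: the truncated total weight, from $q$, of states satisfying $\chi_j$ equals the corresponding truncated count in $D_q$.

**Lemma 11.** *Let $\mathfrak A$ be a run. In the reflexive case, assume that each of its states is its own mate. Then every formula over $P$ which is valid over $\mathcal K$ is true in $\mathfrak Q$ at all states of $\mathfrak A$.*

*Proof.* Let $R'$ consist of the pairs $(w,v)\in R$ with $\ell(v)$ reachable from $\ell(w)$. This relation is transitive. It is serial if $R$ is, by (C), and reflexive in the reflexive case, by assumption. Let $B$ consist of the pairs $(w,v)\in R'$ with $\ell(v)$ free for $\ell(w)$. The run conditions say that $\ell$ is a covering from $(W,R')^B$ to $\mathfrak Q$. By Lemma 8, it suffices to show that $B$ is a thickening of $(W,R')$. In both checks, $w,v,u$ have states $q,q',q''$.

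For (B1), let $wR'vBu$. If $q'$ is a mate of $q$, the same states are free for both, so $wBu$. Otherwise $q'$ and $q''$ have smaller height than $q$, and we must show that $q''$ is not $J(q)$-pinned. By (S), $J(q)\subseteq J(q')$. This settles the case where $q''$ is not a mate of $q'$, since it is then not $J(q')$-pinned. In the remaining case, $q''$ is a mate of $q'$ of multiplicity $N+1$, and could be $J(q)$-pinned only by being $J(q)$-counted. As $w$ has more than $N$ successors with state $q''$, the first component of $q$ would then contain more than $N$ copies of $q''$. This contradicts the definition of $J(q)$.

For (B2), let $wBv$ but not $vBv$, and let $u$ be in the $R'$-clique of $v$. The states $q'$ and $q''$ are mutually reachable, so they are mates, and $q'$ has multiplicity at most $N$. Since $q'$ is free for $q$, it is neither a mate of $q$ nor $J(q)$-pinned. Hence none of its mates is $J(q)$-counted. So $q''$ too is neither a mate of $q$ nor $J(q)$-pinned, and $wBu$. ∎

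One obstacle remains: the structure on which a unifier of $\phi$ refutes $\psi$ may be very large. Let $P_0$ be the set of parameters of the rule, let $N_0\ge1$ be the least bound on its subscripts, and let $E_0$ be the value of $E$ for these choices. Then $E_0$ is at most exponential in the size of the rule. Let $P_1$ consist of $P_0$ and $\lceil\log_2E_0\rceil$ new parameters.

**Lemma 12.** *If $\phi/\psi$ is inadmissible over $\mathcal K$, then there are a unifier $\sigma$ of $\phi$, taking the variables in $X$ to formulas over $P_1$, and a structure $\mathfrak M$ over $\mathcal K$ with at most $E_0$ worlds, such that $\sigma(\mathfrak M)\not\models\psi$.*

*Proof.* Let $\tau$ unify $\phi$, and let $\mathfrak B$ be a finite structure over $\mathcal K$ in which $\tau(\psi)$ fails at $w_0$. We may assume that the formulas $\tau(p)$, for $p\in X$, avoid the new parameters. Working with $P_0$ and $N_0$, put a run on $\tau(\mathfrak B)$. Let $S$ be the domain of a subrun containing $w_0$, with $|S|\le E_0$. By (C):

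$(\dagger)$ if $s\in S$ has a successor outside $S$ satisfying $\tau(\chi_j)$ in $\mathfrak B$, then it has more than $N_0$ such successors in $S$.

Let $\mathfrak M$ be the restriction of $\mathfrak B$ to $S$, with the new parameters interpreted so as to distinguish all its worlds. The new unifier will recognize copies of parts of $\mathfrak M$, and evaluate $\tau$ as though the deleted worlds were present.

Let $\mathfrak A$ be any finite structure over $\mathcal K$. A world has *name* $s\in S$ if it agrees with $s$ on $P_1$. It is *faithful* if it has a name $s$ and naming is a bijection from its successors to those of $s$ in $\mathfrak M$. It is *genuine* if it and all its successors are faithful. Being genuine with name $s$ is expressed by a formula $\gamma_s$ over $P_1$.

We extend $\mathfrak A$ to a structure $\mathfrak A^+$. For each genuine $w$ with name $s$, and each $t\in R_{\mathfrak B}(s)\setminus S$, add the *hidden* world

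$$t_w=\big(t,\ \{v\in R(w)\mid\text{the name of }v\text{ is in }R_{\mathfrak B}(t)\}\big).$$

Equal pairs are the same world. In particular, $t_v=t_w$ whenever $v\in R(w)$ and both are defined. Let $t_w$ see the members of its second component, and the worlds $t'_w$ for $t'\in R_{\mathfrak B}(t)\setminus S$. These depend only on the pair $t_w$. Let each world $u$ of $\mathfrak A$ see, in addition, all $t_w$ with $w\in\{u\}\cup R(u)$.

The successors of a genuine world named $s$ now form a copy of $R_{\mathfrak B}(s)$ which is closed under successors. It follows that $\mathfrak A^+$ is a structure over $\mathcal K$. Discard the new parameters, and give genuine and hidden worlds the valuations of their originals in $\mathfrak B$. At the other worlds, keep the values of $P_0$ and make all other letters false. Each genuine or hidden world then satisfies the same formulas as its original.

Let $B$ consist of all edges from non-genuine worlds of $\mathfrak A$ to hidden worlds $t_w$, with one exception: in the reflexive case, omit those for which the clique of $t$ meets $S$. Condition (B1) holds because only non-genuine worlds of $\mathfrak A$ see non-genuine worlds of $\mathfrak A$. Condition (B2) holds because the clique of $t_w$ is a copy of the clique of $t$.

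Consider the total weight in $(\mathfrak A^+)^B$ from a non-genuine world $u$ of $\mathfrak A$ to the copies of a given $t$. In the exceptional case, choose $s\in S$ in the clique of $t$. Each copy of that clique contains one copy of $s$ and one of $t$, so the weight is the number of successors of $u$ satisfying $\gamma_s$ in $\mathfrak A$. In all other cases, the weight is $\infty$ if $u$ satisfies $\Diamond\gamma_s$ in $\mathfrak A$ for some $s$ seeing $t$, and 0 otherwise.

By induction, each formula $\theta$ now has a translation $\theta^\sharp$ over $P_1$, independent of $\mathfrak A$, which holds at a world of $\mathfrak A$ exactly when $\theta$ holds there in $(\mathfrak A^+)^B$. At genuine worlds, the value is fixed by the name. At other worlds, the total weight of successors satisfying $\theta$ is the number of successors in $\mathfrak A$ satisfying $\theta^\sharp$, plus the weights just described for the finitely many $t\notin S$ satisfying $\theta$ in $\mathfrak B$. Comparing this sum with a constant is a Boolean combination of graded formulas.

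Put $\sigma(p)=\tau(p)^\sharp$. By Lemma 8, $\tau(\phi)$ is true throughout $(\mathfrak A^+)^B$. By $(\dagger)$, ignoring hidden worlds changes no count of successors satisfying $\tau(\chi_j)$, once it is truncated at $N_0+1$. Hence $\sigma(\mathfrak A)\models\phi$, and $\sigma$ is a unifier by (F1). Finally, all worlds of $\mathfrak M$ are genuine, so $\sigma(\psi)$ fails at $w_0$ in $\mathfrak M$. ∎

We now set $P=P_1$ and $N=E_0$. The numbers $L$, $\Delta$ and $E$ are still at most exponential in the size of the rule. For a set $Q$ of states, a *$Q$-run* is a run whose states all lie in $Q$. A *certificate* is a finite set $Q$ of states, closed under reachability, such that:

- **(Q1)** every state in $Q$ is sound;
- **(Q2)** if $d$ is a summary of a $Q$-run $\mathfrak A$, and $\mathfrak A\oplus K$ is over $\mathcal K$, then $X$ can be reinterpreted uniformly on $K$ so that the states determined by $d$ and $K$ lie in $Q$;
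- **(Q3)** $\psi$ is false at some world of some $Q$-run.

**Lemma 13.** *If a certificate exists, then $\phi/\psi$ is inadmissible over $\mathcal K$. Conversely, if $\phi/\psi$ is inadmissible, there is a certificate all of whose states occur in runs.*

*Proof.* Given a certificate $Q$, introduce a variable for each of its states. The run conditions can be written as a flat formula $\Phi$, such that the finite structures over $\mathcal K$ with $\mathfrak A\models\Phi$ are exactly the $Q$-runs. By (Q2) and Lemma 9, $\Phi$ meets the hypothesis of Lemma 7. The resulting substitution turns every finite structure over $\mathcal K$ into a $Q$-run, and so unifies $\phi$ by (Q1) and (F1). It fixes the run in (Q3), so it does not unify $\psi$.

For the converse, take $\sigma$ and $\mathfrak M$ from Lemma 12. Call a state $q$ *correct* if its label gives each $p\in X$ the value of $\sigma(p)$ at $q$ in $\mathfrak Q$. Call $q$ *proper* if $q$ and all states reachable from it are correct and, in the reflexive case, are their own mates. Let $Q$ consist of those states occurring in runs which are either

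- proper, or
- idle and sound, with only proper states in their first component.

This set is finite and closed under reachability.

*(Q1).* Let $q\in Q$ be proper. By Lemma 10, it occurs in a run containing only proper states. By Lemma 11, $\sigma(\phi)$ holds at $q$ in $\mathfrak Q$. Since $q$ and the states reachable from it are correct, $\phi$ holds at $q$ when $X$ is interpreted by labels. The truncated weights agree with the truncated counts in $D_q$, so $q$ is sound.

*(Q2).* The members of $d$ are not idle, so they are proper. Interpret $X$ uniformly on $K$ in any way, and form the states $(d,k,\lambda)$ of Lemma 9(a). The weights among these states depend only on whether $K$ is irreflexive and on how many of its worlds have each assignment to $P$. The weights from them to other states depend only on $d$. Hence the values in $\mathfrak Q$ of the formulas $\sigma(p)$ at these states do not depend on the interpretation chosen. Reinterpret $X$ on $K$ by these values. The interpretation is uniform, and the resulting states $(d,k,\lambda)$ are proper.

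These states occur in a run. Indeed, apply Lemma 10 to the seed defining $d$. This gives a subrun $\mathfrak A'$ with summary $d$, all of whose states have smaller height than $(d,k,\lambda)$. So Lemma 9(a) applies to $\mathfrak A'\oplus K$. The states $(d,k,\lambda)$ therefore belong to $Q$, and are sound.

It remains to consider the case where $d$ and $K$ determine the idle states $(d,\emptyset,\lambda)$. Every $\chi_j$ satisfied in $K$ is then satisfied by more than $N$ members of $d$. So removing $k$ changes no truncated count, and the idle states are sound as well. They occur in a run by Lemma 9(b), and hence belong to $Q$.

*(Q3).* Apply the construction just given to $\mathfrak M$, treating each clique after its strict successors. This yields a $Q$-run. Since $\mathfrak M$ has at most $N$ worlds, every state $q$ produced has $J(q)=\{1,\dots,m\}$ and multiplicities at most $N$. As $\chi_1=\top$, such a $q$ is not idle, and no state is free for it. Thus $\ell$ is a covering from $\mathfrak M$ to $\mathfrak Q$. By correctness, the labels of the run are those of $\sigma(\mathfrak M)$, where $\psi$ fails. ∎

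**Corollary 1.** *Inadmissibility and unifiability over $\mathcal K$ are in* N2ExpTime, *with parameters and under binary coding.*

*Proof.* Make the rule flat, and guess a set $Q$ of at most $2^{E^{O(1)}}$ states, writing each first component as a list of references to earlier states. Check that these are states, that $Q$ is closed under reachability, and that (Q1) holds.

By Lemma 10 and its first consequence, (Q2) and (Q3) need only be checked on $Q$-runs with at most $E$ worlds. In (Q2), we need only consider cliques with at most $N+1$ worlds for each assignment to $P$. All such runs, their seeds, the cliques and their uniform interpretations can be enumerated in time $2^{E^{O(1)}}$. This is doubly exponential in the size of the rule. Correctness follows from Lemma 13, and unifiability is the case $\psi=\bot$. ∎

### C. N2ExpTime-hardness

Take an instance $c_0,\dots,c_{z-1}$ of the tiling problem of size $2^{2^n}$ for $(\Gamma,H,V)$. A position $(x,y)$ is coded by the bit-string $xy$ of length $2^{n+1}$, with most significant bits first. We represent a string by a world which sees representations of its two halves. Further worlds compare pairs of strings. As in the grid construction of [10], the operator $\Diamond_{\le1}$ forces worlds reached along different paths to coincide. Here it ensures that the halves being compared belong to the strings in question.

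Having no parameters, we first mark the different sorts of world by ground formulas. Chains of worlds are used for such purposes in [14]; counting makes the device work in reflexive frames. Let $r=4n+10$, put $\delta_0=\bot$, and for $1\le k\le r$ define

$$\delta_k=\Diamond_{\le1}\neg\delta_{k-1},\qquad\mu_k=\delta_k\wedge\neg\delta_{k-1},\qquad S_k=\neg\delta_r\wedge\Diamond\mu_k\wedge\bigwedge_{k<l\le r}\neg\Diamond\mu_l.$$

The *sorts* $S_1,\dots,S_r$ are mutually exclusive.

**Lemma 14.** *Let $(W,R)$ be reflexive and transitive, and let $g:W\to\{1,\dots,r\}$ satisfy $g(v)\le g(w)$ whenever $wRv$. Then $(W,R)$ is an induced subframe of a reflexive transitive frame in which $S_k$ holds exactly at the worlds $w\in W$ with $g(w)=k$.*

*Proof.* Add worlds $u_1,\dots,u_r$, with $u_k$ seeing $u_1,\dots,u_k$, and a separate two-element clique. Let each $w\in W$ see that clique and $u_1,\dots,u_{g(w)}$. The frame is reflexive and transitive. By induction, $\delta_k$ holds exactly at $u_1,\dots,u_k$, because every world outside the chain sees both members of the clique. So $\mu_k$ holds exactly at $u_k$, and the result follows. ∎

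Rename the sorts as follows. The first is $\mathsf O$. Next come the sorts $\mathsf Y_i^h$, for $\mathsf Y\in\{\mathsf A,\mathsf B\}$, $0\le i\le n+1$ and $h\in\{0,1\}$, in order of increasing $i$. The last is $\mathsf Z$. Write $\mathsf Y_i$ for $\mathsf Y_i^0\vee\mathsf Y_i^1$.

We define a frame $\mathfrak S$. Take a world $o$ of sort $\mathsf O$. For all strings $s,t$ of length $2^i$ ($0\le i\le n+1$), take worlds $(\mathsf Y,h,s)$ of sort $\mathsf Y_i^h$ and worlds $(h,s,t)$ of sort $\mathsf Z$. Form the reflexive transitive closure of the following edges, where $s_0,s_1$ and $t_0,t_1$ denote halves and $e\in\{0,1\}$:

$$\begin{aligned}
(\mathsf Y,h,1)&\to o, & (\mathsf Y,h,s_0s_1)&\to(\mathsf Y,e,s_e),\\
(h,s,t)&\to(\mathsf A,h,s),\ (\mathsf B,h,t),\qquad & (h,s_0s_1,t_0t_1)&\to(e,s_e,t_e).
\end{aligned}$$

Let $\mathfrak S$ be the extension of this frame given by Lemma 14.

Strings can be read off in arbitrary frames. Define ground formulas by $b^{\mathsf Y}_\epsilon=\Diamond\mathsf O$ and

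$$b^{\mathsf Y}_{h\alpha}=\Diamond(\mathsf Y^h_{|\alpha|}\wedge b^{\mathsf Y}_\alpha).$$

Let $\mathrm{str}^{\mathsf Y}_i(w)$ list the truth values at $w$ of the formulas $b^{\mathsf Y}_\alpha$ with $\alpha\in\{0,1\}^i$, in lexicographic order of $\alpha$. If, for each $h$, the world $w$ has exactly one successor $w_h$ of sort $\mathsf Y^h_i$, then

$$\mathrm{str}^{\mathsf Y}_{i+1}(w)=\mathrm{str}^{\mathsf Y}_i(w_0)\,\mathrm{str}^{\mathsf Y}_i(w_1).\tag{1}$$

Let $\rho$ be a binary relation on strings of length $2^i$. A *test* for $\rho$ is a ground formula $\theta$ such that:

- **(T1)** in any transitive frame, a world satisfying $\theta$ has exactly one successor $a$ satisfying $\mathsf A_i$ and exactly one successor $b$ satisfying $\mathsf B_i$, and $(\mathrm{str}^{\mathsf A}_i(a),\mathrm{str}^{\mathsf B}_i(b))\in\rho$;
- **(T2)** in $\mathfrak S$, $\theta$ holds at $(h,s,t)$ whenever $(s,t)\in\rho$.

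Put $U_i=\Diamond_{=1}\mathsf A_i\wedge\Diamond_{=1}\mathsf B_i$. With suitable signs,

$$U_0\wedge\Diamond(\mathsf A_0\wedge\pm\Diamond\mathsf O)\wedge\Diamond(\mathsf B_0\wedge\pm\Diamond\mathsf O)$$

is a test for any single pair of bits. A disjunction of tests is a test for the union of their relations.

**Lemma 15.** *Let $\theta_0,\theta_1$ be tests for relations $\rho_0,\rho_1$ on strings of length $2^i$, where $i\le n$. Then*

$$\theta_0*\theta_1:=U_{i+1}\wedge\bigwedge_{\mathsf Y,h}\Big(\Diamond_{\le1}\mathsf Y^h_i\wedge\Diamond(\mathsf Y_{i+1}\wedge\Diamond\mathsf Y^h_i)\Big)\wedge\bigwedge_h\Diamond\big(\theta_h\wedge\Diamond\mathsf A^h_i\wedge\Diamond\mathsf B^h_i\big)$$

*is a test for $\{(s_0s_1,t_0t_1)\mid(s_0,t_0)\in\rho_0,\ (s_1,t_1)\in\rho_1\}$.*

*Proof.* For (T1), let $w$ satisfy the formula, and let $a$ and $b$ be the worlds given by $U_{i+1}$. For each $h$, the world $a$ has a successor $a_h$ of sort $\mathsf A^h_i$. By transitivity, $a_h$ is the only such successor of $w$, and hence of $a$. Define $b_h$ similarly.

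Let $v_h$ witness the last conjunct for $h$. Its successors of sorts $\mathsf A^h_i$ and $\mathsf B^h_i$ are successors of $w$, so they are $a_h$ and $b_h$. By (T1) for $\theta_h$, the strings of $a_h$ and $b_h$ are related by $\rho_h$. Now apply (1).

For (T2), consider $(h,s_0s_1,t_0t_1)$. Its only successor satisfying $\mathsf A_{i+1}$ is $(\mathsf A,h,s_0s_1)$, and its only successor of sort $\mathsf A^e_i$ is $(\mathsf A,e,s_e)$. The same holds for $\mathsf B$, with $t$ in place of $s$. The worlds $(e,s_e,t_e)$ witness the last conjunct. ∎

Let $\mathit{eq}_0$, $\mathit{inc}_0$ and $\mathit{wrap}_0$ be tests for $\{(0,0),(1,1)\}$, $\{(0,1)\}$ and $\{(1,0)\}$, and put

$$\begin{aligned}
\mathit{eq}_{i+1}&=\mathit{eq}_i*\mathit{eq}_i,\\
\mathit{wrap}_{i+1}&=\mathit{wrap}_i*\mathit{wrap}_i,\\
\mathit{inc}_{i+1}&=(\mathit{eq}_i*\mathit{inc}_i)\vee(\mathit{inc}_i*\mathit{wrap}_i).
\end{aligned}$$

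These are tests for equality, for the pair $(1\cdots1,0\cdots0)$, and for the successor relation on binary numerals.

For $x<z$, let $s$ be the code of $(x,0)$. Repeated halving and Lemma 15 give a test $\mathit{init}_x$ for $\{(s,s)\}$. Since $s$ contains at most $z$ ones, at most $z+1$ different blocks arise at each level. All our tests therefore have polynomially many distinct subformulas, which can be generated in polynomial time.

Regard the colours as variables, and write $[c,c']$ for $\Diamond(\mathsf A_{n+1}\wedge c)\wedge\Diamond(\mathsf B_{n+1}\wedge c')$. Let $\phi$ be the conjunction of a formula saying that exactly one colour is true with the following:

$$\mathit{eq}_{n+1}\to\bigvee_{c\in\Gamma}[c,c],\tag{2}$$

$$(\mathit{inc}_n*\mathit{eq}_n)\to\bigvee_{(c,c')\in H}[c,c'],\tag{3}$$

$$(\mathit{eq}_n*\mathit{inc}_n)\to\bigvee_{(c,c')\in V}[c,c'],\tag{4}$$

$$\mathit{init}_x\to[c_x,c_x]\qquad(x<z).\tag{5}$$

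**Lemma 16.** *Let* $\mathrm{Rfl}\cap\mathrm{Tr}\subseteq\mathcal K\subseteq\mathrm{Tr}$. *Unifiability over $\mathcal K$ is* N2ExpTime*-hard, even for parameter-free formulas with subscripts at most 1.*

*Proof.* Suppose $\phi$ has a unifier over $\mathcal K$. Applying it to any structure over $\mathfrak S$ gives a valuation under which $\phi$ is true everywhere. Let $f(x,y)$ be the colour of $(\mathsf A,0,xy)$. By (T2) and (2), applied at $(0,xy,xy)$, this is also the colour of $(\mathsf B,0,xy)$. By (T2) and (3)–(5), $f$ is a tiling with the given initial configuration.

Conversely, let $f$ be such a tiling. In any frame, colour a world $w$ by $f(\mathrm{str}^{\mathsf A}_{n+1}(w))$ if it satisfies $\mathsf A_{n+1}$, and by $f(\mathrm{str}^{\mathsf B}_{n+1}(w))$ otherwise. Each colour is then defined by a Boolean combination of finitely many ground formulas, so this colouring is given by a substitution. By (T1) and the exclusiveness of the sorts, it satisfies (2)–(5) in every transitive frame. Hence $\phi$ is unifiable over $\mathcal K$.

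The formula $\phi$ has no parameters and no subscripts greater than 1. Lemma 1 converts it into a formula of polynomial length with the same properties. ∎

Since reflexive frames are serial, the classes in Theorem 4 are just Tr, Ser ∩ Tr and Rfl ∩ Tr. The theorem thus follows from Corollary 1 and Lemma 16.

## V. Conclusion

We have classified the complexity of parameter-free unifiability and admissibility, under binary coding, for graded modal logic over every class $\bigcap\mathcal F$ with $\mathrm{Tr}\in\mathcal F$ or $\mathrm{Eucl}\in\mathcal F$. If the frames are all both Euclidean and transitive, the two problems are NP-complete and coNP-complete, respectively. If they are Euclidean but need not be transitive, the problems are NP-complete and coNExpTime-complete. If they are transitive but need not be Euclidean, the problems are N2ExpTime-complete and coN2ExpTime-complete, and unification is nullary. In this last case, the complexity is the same with parameters and under unary coding. For the Euclidean classes we have not treated parameters, and the coNExpTime lower bound uses binary coding.
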